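# Structured low-rank recovery of piecewise constant images can fail when one Fourier sample is missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the nuclear norm program of Ongie, Biswas and Jacob, which recovers a piecewise constant image with bandlimited edges from part of its Fourier data on a grid $\Gamma$. Grids and filters are square throughout. The known guarantees ask for $c_sR$ uniformly random samples, up to incoherence and logarithmic factors, where $R$ is the rank of the lifted matrix and $c_s$ is the ratio of grid size to filter size.

We show that, for all but countably many $t\in(0,2)$, the convex region $\{\cos 2\pi r_1+\cos 2\pi r_2>t\}$ is not recovered exactly if any one of the four corner samples is missing. This holds for every grid and filter covered by those guarantees. Uniform sampling therefore needs every sample to reach their confidence level, although $R=O(|\Gamma|^{1/2})$. Images with several objects, one of them of generic position and complex amplitude, can have arbitrarily many such samples. These results concern exactness and do not bound the error.

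We also show that with $o(c_sR)$ samples, however chosen, the relative error in the lifted Frobenius norm is at least $1-o(1)$ in two cases. The first is any fixed image with smooth, non-straight edges, as $c_s\to\infty$. The second is an explicit grid-dependent image, for any filter that is large compared with the edge bandwidth.

**Index Terms:** Structured low-rank matrix completion, annihilating filter method, lower bounds, compressed sensing, MRI.

## 1. INTRODUCTION

A sum of a few exponentials is annihilated by a short filter, so a Hankel matrix of its samples has low rank. Chen and Chi [4] proved that, under an incoherence condition, nuclear norm minimization completes this matrix from few random samples. Ye et al. [5] extended the guarantee to other one-dimensional signals with a finite rate of innovation.

Ongie and Jacob [3] found a similar structure in piecewise constant images whose edges form the zero set of a trigonometric polynomial. Ongie, Biswas and Jacob [1] gave a guarantee for the resulting convex program and asked for the best sampling strategy. The strongest published guarantee we know is in their journal paper [2]. It gives exact recovery with probability at least $1-|\Gamma|^{-2}$ from a uniformly random set $\Theta\subset\Gamma$ with

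$$|\Theta|>c\,\rho\,c_sR\log^4|\Gamma|, \tag{1}$$

where $\rho$ measures the incoherence of the edge set. For a fixed image and the largest filter allowed, $c_sR$ has order $|\Gamma|^{1/2}$. This suggests that a vanishing fraction of the grid should be enough.

We know of no lower bound for this program. For unstructured matrices, lower bounds come from pairs of low-rank matrices that agree on the samples [6]. For one-dimensional Hankel matrices, Dai and Pelckmans [7] observed numerically that the nuclear norm can fail when the second half of the sequence is missing. Usevich and Comon [8] studied such fixed patterns through first-order optimality conditions, which we also use. None of these works treats images with curved edges.

Our main result is that, for one of the simplest images in the model, no undersampling attains the confidence level of (1). A single missing corner coefficient prevents exact recovery, and no sharper analysis can change this. The proof must show that one entry of the polar factor of the lifted matrix is nonzero, for every matrix size. We do so by continuing the edge analytically to an imaginary curve, where the Perron–Frobenius theorem controls the leading singular vectors. We then give images with many such coefficients. Finally, in the two regimes described above, we show that no choice of sampling set removes the factor $c_sR$.

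## 2. THEORY

### 2.1 Signal Model and Matrix Lifting

Images are functions of $r=(r_1,r_2)\in\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and $\hat f[k]=\int f(r)e^{-2\pi \mathrm i k\cdot r}dr$. As in [1], $f$ is piecewise constant and its edge set is the zero set of a real trigonometric polynomial $\mu_0$, so that $\mu_0\nabla f=0$. Let $\Lambda_0=[-K_1,K_1]\times[-K_2,K_2]$ be the smallest rectangle of integer points containing the spectrum of $\mu_0$.

Write $Q_L=\{-L,\dots,L\}^2$. A *window* is a pair of integers $1\le n_1\le n_2$. It determines

$$\Lambda_1=Q_{n_1},\qquad \Lambda_2=Q_{n_2},\qquad \Gamma=Q_n,\qquad n=n_1+n_2 .$$

The window is *admissible* if $\Lambda_1\supseteq\Lambda_0$ and $\Lambda_2\supseteq\Lambda_1+\Lambda_0$, which is the standing hypothesis of [1,2]. We put $c_s=|\Gamma|/|\Lambda_1|$ and $R=|\Lambda_1|-(2n_1+1-2K_1)(2n_1+1-2K_2)$.

For $x\in\mathbb C^\Gamma$, the lifted matrix has entries

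$$\mathcal T(x)[(\alpha,\ell),m]=(\ell_\alpha-m_\alpha)\,x[\ell-m],\qquad \alpha\in\{1,2\},\ \ell\in\Lambda_2,\ m\in\Lambda_1 .$$

We write $\mathcal T(x)=\sum_k x[k]B_k$ and identify trigonometric polynomials with their coefficient vectors. If $p$ has spectrum in $\Lambda_1$ and the vector field $q$ has spectrum in $\Lambda_2$, then

$$\langle \mathcal T(\hat f)p,q\rangle=\frac1{2\pi \mathrm i}\int p\,\bar q\cdot\nabla f. \tag{2}$$

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. If $X=U\Sigma V^*$ is a compact singular value decomposition, then $W(X)=UV^*$ is the polar factor of $X$.

**Definition 1.** An *object* is a function $1_{\{\mu>0\}}$, where $\mu$ is a real trigonometric polynomial, irreducible as a Laurent polynomial, whose zero set is a connected curve on which $\nabla\mu\ne0$. A *phantom* is a sum $\sum_j a_j1_{\{\mu_j>0\}}$ of objects with disjoint edges and nonzero complex amplitudes. Its edge polynomial is $\mu_0=\prod_j\mu_j$, and its *corner depth* is

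$$N=K_1+K_2-\max\{|m|_1:\hat\mu_0[m]\ne0\}.$$

Our basic example is

$$b_t=1_{\{\omega>t\}},\qquad \omega(r)=\cos2\pi r_1+\cos2\pi r_2,\qquad 0<t<2 .$$

Its edge is a smooth closed curve whose curvature is a nonzero multiple of $t(1-\cos2\pi r_1\cos2\pi r_2)>0$. The polynomial $\omega-t$ is irreducible. Indeed, in the variables $z_\alpha=e^{2\pi \mathrm ir_\alpha}$ it is, up to a unit, monic and quadratic in $z_2$, and its discriminant $(z_1+z_1^{-1}-2t)^2-4$ has a simple root.

So $b_t$ is an object with $\Lambda_0=Q_1$, $R=8n_1$ and $N=1$. Its edge is determined by the 49 samples in $Q_3$ [3, Thm. 1].

### 2.2 Limits on Recovery from Non-Uniform Fourier Samples

The program of [1,2] is

$$\text{minimize }\|\mathcal T(x)\|_*\quad\text{subject to } x[k]=\hat f[k],\ k\in\Theta. \tag{3}$$

**Definition 2.** A frequency $k\in\Gamma$ is *indispensable* for $f$ if $\|\mathcal T(\hat f)+\zeta B_k\|_*<\|\mathcal T(\hat f)\|_*$ for some $\zeta\in\mathbb C$.

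If $\Theta$ omits such a frequency, then no minimizer of (3) has lifted matrix $\mathcal T(\hat f)$. A uniformly random $\Theta$ of given size contains $J$ specified frequencies with probability at most $(|\Theta|/|\Gamma|)^J$.

**Theorem 3.** *For all but countably many $t\in(0,2)$, and in every admissible window, each of the four corners $(\pm n,\pm n)$ is indispensable for $b_t$. With uniformly random $\Theta$, exact recovery therefore has probability at most $(|\Theta|/|\Gamma|)^4$. It has probability at least $1-|\Gamma|^{-2}$ only if $\Theta=\Gamma$.*

The next result needs no symmetry of the image and allows any number of indispensable samples.

**Theorem 4.** *Let $g$ be a phantom of corner depth $N\ge1$, and let $h$ be an object with no vanishing Fourier coefficient. For almost every $(a,\tau)\in\mathbb C\times\mathbb T^2$ such that the edges of $g$ and $h(\cdot-\tau)$ are disjoint, the image $f=g+a\,h(\cdot-\tau)$ has the following property. In every admissible window, all $2N(N+1)$ frequencies $k\in\Gamma$ with $|k|_1>2n-N$ are indispensable.*

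One could always sample the corners deliberately. Our last theorem applies to every sampling set, including sets chosen with knowledge of $f$. For a minimizer $x^\star$ of (3), put

$$\mathrm{err}=\|\mathcal T(x^\star-\hat f)\|_F\,/\,\|\mathcal T(\hat f)\|_F .$$

The zero array has $\mathrm{err}=1$.

**Theorem 5.**

*(a) Let $f$ be a nonconstant image in the model. Suppose that $\nabla\mu_0\neq0$ on the edge set and that no component of the edge set is straight. For each $\delta\in(0,1)$ there is $C=C(f,\delta)$ such that, in every admissible window with $n_2\ge Cn_1$ and for every $\Theta$ with $|\Theta|\le c_sR/C$, every minimizer has $\mathrm{err}\ge1-\delta$.*

*(b) There is an absolute constant $C$ with the following property. For all integers $M\ge1$ and $n_2\ge n_1\ge CM$, there is an image in the model, depending on $M$ and $n_2$ and with $\Lambda_0=Q_{2M}$, such that for every $\Theta$ and every minimizer*

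$$\mathrm{err}\ge1-C\sqrt{|\Theta|/(c_sR)}.$$

In (b) the image has $O(M^2)$ parameters, while $c_sR$ is at least of order $M|\Gamma|^{1/2}$.

### 2.3 Row Space of $\mathcal T(\hat f)$ and Incoherence

We first explain why Theorem 3 is consistent with (1). For points $r^{(1)},\dots,r^{(R)}$ on the edge set, let $E$ have columns $|\Lambda_1|^{-1/2}(e^{-2\pi\mathrm im\cdot r^{(j)}})_{m\in\Lambda_1}$. The incoherence $\rho$ of [2] is the least value of $1/\lambda_{\min}(E^*E)$ over all such choices. The bound in [1] has $\rho_1\rho_2$ in its place, where $\rho_2\ge1$ and $\rho_1=\rho$ once the Dirichlet kernel is normalized.

**Proposition 6.** *If $\mu_0$ is not a product of a function of $r_1$ and a function of $r_2$, then $\rho\,c_sR\ge\kappa|\Gamma|$ in every admissible window, where $\kappa>0$ depends only on $\mu_0$. For such an image, (1) asks for more than $|\Gamma|$ samples on all large grids.*

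*Proof.* Let $V\subset\mathbb C^{\Lambda_1}$ be the orthogonal complement of the multiples of $\mu_0$. It has dimension $R$. We may assume $\rho<\infty$. The optimal $E$ then spans $V$, so the diagonal entries of the projector $E(E^*E)^{-1}E^*$ onto $V$ are at most $\rho R/|\Lambda_1|$.

Some irreducible factor of $\mu_0$ involves both variables. By the open mapping theorem, it has a zero $z\in(\mathbb C\setminus\{0\})^2$ with $|z_1|\ne1$ and $|z_2|\ne1$. The vector $(\bar z^{\,m})_{m\in\Lambda_1}$ lies in $V$. One of its corner entries carries at least the fraction

$$\kappa=\prod_\alpha\big(1-\min(|z_\alpha|,|z_\alpha|^{-1})^2\big)$$

of its squared norm. Hence $\rho R/|\Lambda_1|\ge\kappa$. ∎

High coherence only invalidates the guarantee. To show that the program itself fails, we use two lemmas. The null space description in the first is due to Ongie and Jacob [3], and we include a proof for our class.

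**Lemma 7.** *For a phantom $f$ in an admissible window, $\ker\mathcal T(\hat f)$ consists of the multiples of $\mu_0$ with spectrum in $\Lambda_1$. If $f$ has corner depth $N$, then $\ker\mathcal T(\hat f)\subseteq\ker B_k$ whenever $|k|_1>2n-N$.*

*Proof.* Multiples of $\mu_0$ lie in the kernel by (2). Conversely, let $p$ lie in the kernel and take $q=p\,\nabla\mu_j\prod_{i\ne j}\mu_i$ in (2). This gives

$$\int_{\{\mu_j=0\}}|p|^2\,|\nabla\mu_j|\prod_{i\ne j}\mu_i=0 .$$

The product has constant sign on this connected curve, so $p$ vanishes on the curve. By Bézout's theorem each $\mu_j$ divides $p$, and hence $p=\mu_0p'$.

The extreme exponents in each variable add under multiplication, so the spectrum of $p'$ satisfies $|m_\alpha|\le n_1-K_\alpha$. The spectrum of $p$ therefore lies in $\{|m|_1\le2n_1-N\}$. The nonzero columns of $B_k$ have $|m|_1\ge|k|_1-2n_2>2n_1-N$, so $B_kp=0$. ∎

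**Lemma 8.** *Let $X=\mathcal T(\hat f)$. If $\ker X\subseteq\ker B_k$ and $\langle W(X),B_k\rangle\ne0$, then $k$ is indispensable.*

*Proof.* Restrict to $(\ker X)^\perp$, where $X$ is injective and the nuclear norm is differentiable. Then

$$\|X+\zeta B_k\|_*=\|X\|_*+\operatorname{Re}\langle\zeta B_k,W(X)\rangle+o(|\zeta|).$$

Choose the phase of $\zeta$ to make the linear term negative. ∎

### 2.4 Proof of Theorem 3

Fix an admissible window and put $k_*=(n,n)$. There are countably many windows. By Lemmas 7 and 8, it suffices to show that $\langle W(\mathcal T(\hat b_t)),B_k\rangle$ has only isolated zeros in $t$ for each corner $k$.

*Step 1: continuation to an imaginary curve.* Put $s=2-t$ and substitute $\sqrt s\,w_\alpha=\sqrt2\sin\pi r_\alpha$. This gives $\hat b_t[k]=x_s[k]$, where

$$x_s[k]=\frac s{\pi^2}\int_{|w|<1}\ \prod_{\alpha=1}^2\frac{\mathsf T_{|k_\alpha|}(1-sw_\alpha^2)}{\sqrt{2-sw_\alpha^2}}\,dw \tag{4}$$

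and $\mathsf T_j$ is the Chebyshev polynomial. The right side is real-analytic on $-\infty<s<2$. For $s<0$, the substitution $\sqrt{|s|}\,w_\alpha=\sqrt2\sinh(u_\alpha/2)$ gives

$$x_s[k]=-\frac1{4\pi^2}\int_{D_s}e^{k\cdot u}\,du,\qquad D_s=\{\cosh u_1+\cosh u_2<2+|s|\}. \tag{5}$$

Let $X(s)=\mathcal T(x_s)$.

*Step 2: symmetry.* For $\eta\in\{\pm1\}^2$ write $\eta k=(\eta_1k_1,\eta_2k_2)$. Let $\eta$ act on filters by $p[m]\mapsto p[\eta m]$, and on outputs by $q[\alpha,\ell]\mapsto\eta_\alpha q[\alpha,\eta\ell]$. Both $X(s)$ and $B=\sum_\eta B_{\eta k_*}$ commute with these actions. They therefore split into four blocks $X^\beta(s)$ and $B^\beta$, indexed by $\beta\in\{0,1\}^2$.

Block $\beta$ acts on filters of parity $\beta$. Component $\alpha$ of its output has parity $\beta^\alpha$, obtained from $\beta$ by flipping entry $\alpha$. As a basis of filters we use the normalized sums $\sum_\eta\eta_1^{\beta_1}\eta_2^{\beta_2}\delta_{\eta m}$ with $m\ge\beta$ entrywise. For outputs we use the corresponding sums with $\ell\ge\beta^\alpha$.

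The matrix $B$ has four nonzero columns, at the corners of $\Lambda_1$. They are orthogonal and have norm $\sqrt2\,n$. So each $B^\beta$ has rank one and norm $\sqrt2\,n$.

*Step 3: continuation of the polar factor.* By Rellich's theorem [9, Ch. II, §6], a Hermitian matrix that is real-analytic on an interval has real-analytic eigenvalues and orthonormal eigenvectors there. Apply this to $X^\beta(s)^*X^\beta(s)$ on $(-\infty,2)$, and discard the eigenvalues that vanish identically.

The remaining eigenvalues are nonnegative, so their zeros have even order and they have real-analytic square roots $\sigma_j(s)$. If $\mathbf v_j$ are the eigenvectors, then $\mathbf u_j=X^\beta\mathbf v_j/\sigma_j$ has unit norm and extends analytically across the zeros of $\sigma_j$. Thus

$$X^\beta=\sum_j\sigma_j\mathbf u_j\mathbf v_j^*,\qquad\text{and we put}\qquad \widetilde W^\beta=\sum_j\mathbf u_j\mathbf v_j^* .$$

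By Lemma 7, the rank of $X(s)$ is constant on $(0,2)$. No $\sigma_j$ vanishes there, and we choose all of them positive there. Then

$$F(s)=\sum_\beta\langle\widetilde W^\beta(s),B^\beta\rangle$$

is real-analytic on $(-\infty,2)$. On $(0,2)$ it equals $\langle W(X(s)),B\rangle$, which by symmetry is $4\langle W(X(s)),B_k\rangle$ for each corner $k$. It remains to show that $F\not\equiv0$.

*Step 4: the signs of the leading singular values.* Let $s<0$, and let $\nu$ be the outer normal of $D_s$. By (5) and the divergence theorem,

$$k_\alpha x_s[k]=-\frac1{4\pi^2}\oint_{\partial D_s}e^{k\cdot u}\nu_\alpha .$$

Let $\phi^\beta_m(u)$ be the product over $\alpha$ of $\cosh m_\alpha u_\alpha$ if $\beta_\alpha=0$, and of $\sinh m_\alpha u_\alpha$ if $\beta_\alpha=1$. Up to a positive factor independent of $s$, the entry $((\alpha,\ell),m)$ of $X^\beta(s)$ is

$$-(-1)^{|\beta|}\oint_{\partial D_s}\phi_\ell^{\beta^\alpha}\,\phi_m^\beta\,\nu_\alpha, \tag{6}$$

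where $|\beta|=\beta_1+\beta_2$. Since $\nu_\alpha$ has the sign of $u_\alpha$, the integrand is even in each variable and positive off the axes.

All entries of $X^\beta(s)$ therefore have the same strict sign. By the Perron–Frobenius theorem, its largest singular value is simple for every $s<0$. Hence a single analytic branch, which we call $\sigma^\beta$, satisfies

$$|\sigma^\beta(s)|=\|X^\beta(s)\|>0\qquad\text{for all } s<0 .$$

As $s\uparrow0$, the curve $\partial D_s/\sqrt{2|s|}$ tends smoothly to the unit circle. So (6) has exact order $|s|^{(1+|\beta|+|\beta^\alpha|)/2}$. Taking the smaller exponent over $\alpha$, we find that $\sigma^\beta$ vanishes at $s=0$ to order $1$ for $\beta=(0,0),(1,0),(0,1)$, and to order $2$ for $\beta=(1,1)$.

Each $\sigma^\beta$ is positive on $(0,2)$. Consequently

$$\sum_\beta\operatorname{sgn}\sigma^\beta(s)=-1-1-1+1=-2\qquad\text{for all } s<0. \tag{7}$$

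*Step 5: the limit $s\to-\infty$.* For $k_1,k_2\ge1$, dominated convergence in (4) gives $x_s[k]\sim-C_k|s|^{k_1+k_2}$ with $C_k>0$. For $s<0$, the modulus $|x_s[k]|$ increases with each $|k_\alpha|$. The four corners thus dominate all other frequencies, and $X^\beta(s)/x_s[k_*]\to B^\beta$.

Let $\mathbf u,\mathbf v$ be the vectors attached to $\sigma^\beta$. Since $B^\beta$ has rank one and $x_s[k_*]<0$,

$$\mathbf u\mathbf v^*\to-\operatorname{sgn}(\sigma^\beta)\,B^\beta/(\sqrt2\,n).$$

We have $\langle\widetilde W^\beta,\mathbf u\mathbf v^*\rangle=1$ and $\|\widetilde W^\beta\|\le1$. Therefore $\langle\widetilde W^\beta,B^\beta\rangle\to-\sqrt2\,n\operatorname{sgn}\sigma^\beta$. By (7), $F(s)\to2\sqrt2\,n\ne0$.

For the last assertion of the theorem, a uniformly random proper subset of $\Gamma$ omits $k_*$ with probability at least $|\Gamma|^{-1}$. ∎

### 2.5 Proof of Theorem 4

Fix a window admissible for $f$ and a frequency $k\in\Gamma$ with $|k|_1>2n-N$. There are countably many such choices. Let $X$ and $Y_\tau$ be the lifted matrices of $g$ and $h(\cdot-\tau)$, and put $B=B_k$.

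When the edges are disjoint and $a\ne0$, Lemma 7 gives

$$\ker(X+aY_\tau)=\ker X\cap\ker Y_\tau\subseteq\ker X\subseteq\ker B .$$

The kernel does not depend on $a$. So $\Phi_\tau(a)=\langle W(X+aY_\tau),B\rangle$ is real-analytic on the connected set $\mathbb C\setminus\{0\}$. By Lemma 8 and Fubini's theorem, it suffices to show that $\Phi_\tau\not\equiv0$ for almost every permitted $\tau$. Suppose instead that $\Phi_\tau\equiv0$ on a set of $\tau$ of positive measure.

*Step 1: expansion at $a=0$.* For $Z$ near $X$, let $P(Z)$ be the spectral projector of $Z^*Z$ onto its eigenvalues near zero. Put $W_0(Z)=W(Z(I-P(Z)))$. Both maps are real-analytic near $X$, and $W(Z)=W_0(Z)+W(ZP(Z))$. Define the real-linear functional

$$\mathcal L(Y)=\langle DW_0(X)[Y],B\rangle .$$

Take $\zeta\in\{1,\mathrm i\}$ and $Z=X+a\zeta Y_\tau$, with $a\ne0$ real and small. Write $P(Z)=P_0+aP'+O(a^2)$, where $P_0$ projects onto $\ker X$. Then

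$$ZP(Z)/a\to A:=\zeta Y_\tau P_0+XP' .$$

The matrices $ZP(Z)$ have rank $d=\dim\ker X-\dim(\ker X\cap\ker Y_\tau)$, so $\operatorname{rank}A\le d$.

To prove equality, suppose that $p\in\ker X$ and $Y_\tau p\in\operatorname{ran}X$. Let $\mu$ be the polynomial of $h(\cdot-\tau)$. The field $q=p\nabla\mu$ vanishes on the edges of $g$, so $q\perp\operatorname{ran}X$ by (2). Hence $\langle Y_\tau p,q\rangle=0$, which says that $\int_{\{\mu=0\}}|p|^2|\nabla\mu|=0$. Thus $Y_\tau p=0$. It follows that $A$ has rank $d$ even after projection onto $(\operatorname{ran}X)^\perp$.

The polar factor is continuous on matrices of fixed rank, so $W(ZP(Z))=\operatorname{sgn}(a)W(A)+o(1)$. Since $BP_0=0$,

$$\langle W(ZP(Z)),B\rangle=\langle W(ZP(Z)),BP(Z)\rangle=|a|\,\langle W(A),BP'\rangle+o(a).$$

The leading term is even in $a$. Therefore

$$0=\Phi_\tau(a\zeta)-\Phi_\tau(-a\zeta)=2a\,\mathcal L(\zeta Y_\tau)+o(a),$$

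and $\mathcal L(\zeta Y_\tau)=0$.

*Step 2: isolating one frequency.* The function $\tau\mapsto\mathcal L(\zeta Y_\tau)$ is a trigonometric polynomial that vanishes on a set of positive measure. So it vanishes identically, for $\zeta=1$ and for $\zeta=\mathrm i$. Hence $\mathcal L$ vanishes on the complex span of all the $Y_\tau$. This span contains $\int e^{2\pi\mathrm ik\cdot\tau}Y_\tau\,d\tau=\hat h[k]B$. We conclude that $\mathcal L(B)=\mathcal L(\mathrm iB)=0$.

*Step 3: contradiction.* Let $\Delta\in\{B,\mathrm iB\}$ and restrict all matrices to $(\ker X)^\perp$. For small real $a$, take the polar decomposition $X+a\Delta=W(a)H(a)$ with $H(a)$ positive definite. Differentiating at $a=0$ gives $\Delta=\dot WH+W\dot H$. Here $\dot H$ is Hermitian and $\dot W^*W$ is skew-Hermitian.

Since $\langle\dot W,B\rangle=\mathcal L(\Delta)=0$,

$$0=\operatorname{Re}\langle\Delta,\dot W\rangle=\operatorname{tr}(\dot W^*\dot WH).$$

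So $\dot W=0$ and $\Delta=W\dot H$. Thus $W^*B$ and $\mathrm iW^*B$ are both Hermitian, which forces $W^*B=0$. Then $B=WW^*B=0$, a contradiction. ∎

### 2.6 Proof of Theorem 5

Let $y$ be any feasible point of (3). Then $|\langle\mathcal T(x^\star),\mathcal T(\hat f)\rangle|\le\|\mathcal T(y)\|_*\|\mathcal T(\hat f)\|$, and Cauchy–Schwarz gives

$$\mathrm{err}\ \ge\ 1-\frac{\|\mathcal T(y)\|_*\,\|\mathcal T(\hat f)\|}{\|\mathcal T(\hat f)\|_F^2}. \tag{8}$$

Each frequency $k$ arises from at most $|\Lambda_1|$ pairs $(\ell,m)$, and from at least $|\Lambda_1|/4$ pairs if $k\in Q_{n_2}$. Since $\mathcal T(x)$ has $|\Lambda_1|$ columns,

$$\|\mathcal T(x)\|_*\le|\Lambda_1|\Big(\sum_{k\in\Gamma}|k|^2|x[k]|^2\Big)^{1/2},\qquad \|\mathcal T(x)\|_F^2\ge\frac{|\Lambda_1|}4\sum_{k\in Q_{n_2}}|k|^2|x[k]|^2. \tag{9}$$

We also use two standard estimates.

- **(P)** If a positive measure $\lambda$ gives mass at most $A$ to every square of side $1/L$, then $\int|p|^2d\lambda\le CAL^2\|p\|_2^2$ for every $p$ with spectrum in $Q_L$. This is the Plancherel–Pólya inequality. To prove it, bound $\sup|p|^2$ on each square of a partition by $C\int(L^2|p|^2+|\nabla p|^2+L^{-2}|\partial_1\partial_2p|^2)$ over that square, and sum.
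- **(S)** A smooth density on a smooth compact curve, supported where the curvature is nonzero, has Fourier transform $O(|\xi|^{-1/2})$. The bound is uniform over compact smooth families. This is the stationary phase estimate [10, Ch. VIII].

**Part (a).** Constants here may depend on $f$. The measure $|\nabla f|$ is at most a multiple of arc length on a smooth curve. By (P), $\int|p|^2\,d|\nabla f|\le CL\|p\|_2^2$ when $p$ has spectrum in $Q_L$. With (2) and Cauchy–Schwarz, this gives

$$\|\mathcal T(\hat f)\|\le C\sqrt{n_1n_2}.$$

By duality it also gives, for every smooth real $\psi$,

$$\sum_{k\in Q_L}|\widehat{\psi\nabla f}[k]|^2\le CL\int\psi^2\,d|\nabla f|. \tag{10}$$

Taking $\psi=1$ and summing dyadically yields $\sum_{k\notin Q_L}|\hat f[k]|^2\le C/L$. For a unit vector $e$ transversal to a jump curve at some point, $\|f-f(\cdot+\tau e)\|_2^2\ge c\tau$ for small $\tau>0$. Parseval's identity then gives

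$$c\tau\le4\pi^2\tau^2\sum_{k\in Q_L}|k|^2|\hat f[k]|^2+4C/L .$$

With $\tau=8C/(cL)$, the sum is at least $c'L$ for large $L$. By (9), $\|\mathcal T(\hat f)\|_F^2\ge cn_1^2n_2$ for large $n_2$. So (8) becomes

$$\mathrm{err}\ge1-C\,\|\mathcal T(y)\|_*\,/\,(n_1^{3/2}n_2^{1/2}). \tag{11}$$

Let $\mathcal T_L$ denote the rows of $\mathcal T$ with $\ell\in Q_L$. We claim that, for $L\ge n_1$,

$$\|\mathcal T_L(\widehat{\psi f})\|_*\le Cn_1^{3/2}L^{1/2}\Big(\int\psi^2d|\nabla f|\Big)^{1/2}+C_\psi n_1^2. \tag{12}$$

To see this, split $\nabla(\psi f)=\psi\nabla f+f\nabla\psi$ in (2). The matrix of the first term annihilates the multiples of $\mu_0$, so its rank is at most $R\le Cn_1$. Its squared Frobenius norm is at most $Cn_1^2L\int\psi^2d|\nabla f|$ by (10). The matrix of the second term has nuclear norm at most $|\Lambda_1|\,\|f\nabla\psi\|_2$. This proves (12).

The edges are real-analytic and not straight, so their curvature has finitely many zeros. Fix $\gamma\in(0,1)$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ near those zeros and has $\int\chi^2d|\nabla f|\le\gamma$. Put $f_0=\chi f$ and $f_1=(1-\chi)f$. Estimate (S) applies to $(1-\chi)\nabla f$, and $f\nabla\chi$ has bounded variation. Hence

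$$|k|\,|\hat f_1[k]|\le C_\gamma|k|^{-1/2}. \tag{13}$$

Assume $\gamma n_2\ge n_1$ and put $L=\lceil\gamma n_2\rceil$. Let $S$ be the tensor de la Vallée Poussin multiplier. It equals $1$ on $Q_L$, vanishes off $Q_{2L}$, takes values in $[0,1]$, and has a kernel of $L^1$ norm at most $9$. The array

$$y=\hat f_0+S\hat f_1+1_\Theta\,(1-S)\hat f_1$$

is feasible. We bound its three terms in turn.

1. By (12) with $n_2$ in place of $L$, the first has lifted nuclear norm at most $C\sqrt\gamma\,n_1^{3/2}n_2^{1/2}+C_\gamma n_1^2$.
2. The nonzero rows of $\mathcal T(S\hat f_1)$ lie in $Q_{3L}$. This matrix is the integral, against the kernel, of the lifted matrices of translates of $f_1$. Translation multiplies a lifted matrix by diagonal unitaries. So its nuclear norm is at most $9\|\mathcal T_{3L}(\hat f_1)\|_*$, and (12) gives the same bound as for the first term.
3. By (9) and (13), the third has lifted nuclear norm at most $C_\gamma n_1^2\sqrt{|\Theta|/L}$.

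Substituting in (11), and using $c_sR\le Cn_2^2/n_1$, we obtain

$$\mathrm{err}\ge1-C\sqrt\gamma-C_\gamma\Big(\sqrt{n_1/n_2}+\sqrt{|\Theta|/(c_sR)}\Big).$$

Choose $\gamma$ small, and then the constant in the theorem large.

**Part (b).** Constants are now absolute. Put $\varepsilon=DM/n_2$, where $D$ is a large constant fixed below. The hypothesis $n_1\ge CM$ lets us make $\varepsilon$ as small as we need, and in particular at most $1/2$.

Let $\varphi$ be the ring $b_1-b_{1+\varepsilon}$ on $(-\frac12,\frac12)^2$, extended by zero to $\mathbb R^2$. Define on the torus

$$f(r)=\sum_{j\in\{0,\dots,M-1\}^2}e^{2\pi\mathrm i j_1j_2/M}\,\varphi(Mr-j).$$

Its edge polynomial is $(\omega(Mr)-1)(\omega(Mr)-1-\varepsilon)$, so $\Lambda_0=Q_{2M}$. This degree is minimal, because each coordinate axis meets the edge set in $4M$ points.

Summing first over $j_2$ shows that $\sum_je^{2\pi\mathrm i(j_1j_2-k\cdot j)/M}$ has modulus $M$ for every $k$. Therefore $|\hat f[k]|=|\hat\varphi(k/M)|/M$. Apply (S) to the level curves of $\omega$, once through the coarea formula and once to $\nabla\varphi$. For $k\neq0$ this gives

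$$|\hat f[k]|^2\le C\min\Big(\frac{\varepsilon^2}{M|k|},\ \frac M{|k|^3}\Big). \tag{14}$$

We have $\|f\|_2^2\ge c\varepsilon$ and $|\hat f[0]|^2\le C\varepsilon^2$. By (14), the frequencies outside $Q_{n_2}$ carry energy at most $C\varepsilon/D$. Those with $0<|k|\le\gamma n_2$ carry at most $CD\gamma\varepsilon$. Fix $D$ large, then $\gamma$ small, and take $\varepsilon$ small. The remaining frequencies carry energy at least $c\varepsilon/2$, and (9) gives

$$\|\mathcal T(\hat f)\|_F^2\ge c\,Mn_1^2n_2 .$$

On the rings, the gradient of $\omega(Mr)$ has size at least $cM$. Its level curves there are convex, and a square of side $1/n_1$ meets at most four rings. By the coarea formula, the rings cover area at most $C\varepsilon/(Mn_1)\le C'/(n_1n_2)$ in such a square. By (P), the matrix $G=(\hat f[\ell-m])_{\ell\in\Lambda_2,\,m\in\Lambda_1}$ has norm at most $C\sqrt{n_1/n_2}$. Block $\alpha$ of $\mathcal T(\hat f)$ equals $\operatorname{diag}(\ell_\alpha)\,G-G\operatorname{diag}(m_\alpha)$, so

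$$\|\mathcal T(\hat f)\|\le C\sqrt{n_1n_2}.$$

Finally take $y=1_\Theta\hat f$. By (14), $|k|^2|\hat f[k]|^2\le CM/n_2$ on $\Gamma$. So (9) gives $\|\mathcal T(y)\|_*\le Cn_1^2\sqrt{|\Theta|M/n_2}$. Inequality (8) now reads

$$\mathrm{err}\ge1-C\sqrt{|\Theta|\,n_1/(Mn_2^2)} .$$

Since $R\le8M(2n_1+1)$, we have $c_sR\le CMn_2^2/n_1$, and the claim follows. ∎

## 3. EXAMPLES

*One object.* The MRI experiment in [1] uses two-fold uniform undersampling. At that rate, for $t$ as in Theorem 3, the program recovers $b_t$ exactly with probability at most $1/16$, however large the grid is.

*Several objects.* By (4), $x_s[k]=s/(2\pi)+O(s^2)$ for every $k$. So $h=b_t$ meets the hypothesis of Theorem 4 for all but countably many $t$. A sum of $N$ disjoint translates of $b_t$ has corner depth $N$. Adding one more, with generic position and amplitude, gives a fixed image whose probability of exact recovery under uniform sampling is at most $(|\Theta|/|\Gamma|)^{2N(N+1)}$. With six objects and 90% of the samples, this is below $0.002$.

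*Other phantoms.* If the edge polynomial is bandlimited to a disc of radius $K$ and has $K_1=K_2=K$, then $N\ge(2-\sqrt2)K$. Also, corner depth is superadditive under products. So any phantom acquires indispensable corners once two suitable, arbitrarily small objects are inserted.

## 4. DISCUSSION AND CONCLUSION

We have shown that the guarantees of [1,2] cannot be turned into a general guarantee of exact recovery from uniform undersampling. Their incoherence factor makes them empty on large grids whenever the edge polynomial is not separable. For the images of Theorems 3 and 4, the program itself fails. Changing the sampling set does not bring the sample count below order $c_sR$ in either regime of Theorem 5. All of these bounds concern the program (3), and not other reconstruction methods.

Three questions remain open here.

1. Theorems 3 and 4 do not bound the error, which may be very small. They are therefore compatible with good numerical reconstructions.
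2. Both theorems need positive corner depth. In a fixed window, indispensability is a strict inequality, so it persists for all images close enough in $L^1$, including those of depth zero. That neighborhood depends on the window. We do not know whether a fixed image of depth zero must be sampled on a positive fraction of the grid, under uniform sampling with $n_1\asymp n_2\to\infty$.
3. We have not proved an upper bound matching Theorem 5. By Theorem 4, a sampling density that recovers every phantom exactly with high probability must include the frequencies near the corners of the grid with high probability.
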